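\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ci{\perp}
\def\nci{\not\perp}
\def\ra{\rightarrow}
\def\la{\leftarrow}

\title{Meek's Conjecture Cannot Be Repaired for AMP Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Meek's conjecture underlies the score+search algorithms that learn Bayesian networks and Lauritzen-Wermuth-Frydenberg (LWF) chain graphs without assuming faithfulness. A small example shows that it fails for Andersson-Madigan-Perlman (AMP) chain graphs. We prove that it has no efficient substitute. Specifically, deciding whether an AMP chain graph of bounded degree is inclusion optimal for a Gaussian distribution is coNP-complete, and it is NP-hard to improve a non-optimal graph by any combination of edge removals and reorientations. We also show that any substitute for Meek's operations needs exponentially many moves, and that search with moves of sublinear size can get trapped even under faithfulness. For LWF chain graphs of bounded degree, in contrast, we show that inclusion optimality can be decided and reached in polynomial time.
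\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper studies the complexity of learning chain graphs (CGs) under the AMP interpretation \citep{AMP2001} when faithfulness is not assumed. The usual goal is then an inclusion optimal graph, i.e. one that represents only true independencies and whose set of independencies cannot be enlarged without losing this property. For directed acyclic graphs (DAGs) and LWF CGs, the goal is reached under the composition property by a search in two phases \citep{ChickeringMeek2002,PSN2014}. The first phase adds edges until the distribution is Markovian with respect to the graph. The second removes edges until the graph is inclusion optimal. It is correct because of the conjecture of \citet{Meek1997}, proven by \citet{Chickering2002} for DAGs and by \citet{Pena2011} for LWF CGs.

\citet{Pena2012} gave the first algorithm for learning AMP CGs under faithfulness, together with a counterexample on five nodes to Meek's conjecture for them. He argued that the example is an obstacle to efficient and correct score+search learning, and asked whether it is also one for constraint based learning. However, the example only rules out one set of operations. It leaves open that richer operations, or a different method altogether, could carry out the second phase.

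We prove that the second phase is intractable, whatever the method. Given an AMP CG of degree at most 27 and a Gaussian distribution that is Markovian with respect to it, it is NP-hard to tell two situations apart. In the first, the CG is not inclusion optimal. In the second, no removal and reorientation of its edges produces a different model that the distribution is Markovian with respect to (Theorem \ref{the:main}). We also prove two lower bounds that need no complexity assumption (Theorems \ref{the:exponential} and \ref{the:trap}). Finally, we show that the second phase takes polynomial time for LWF CGs of bounded degree (Theorem \ref{the:lwf}). To our knowledge, this is the first learning problem whose complexity is shown to separate the two interpretations.

It is known that finding a DAG with fewest parameters is NP-hard, even with an independence oracle \citep{CHM2004}. Our result concerns the much weaker goal of inclusion optimality, which is easy to reach from a DAG of bounded degree. Later work on learning AMP CGs assumes faithfulness \citep{Pena2013,Javidian2020}, restricts the parameters \citep{Wang2021}, or uses exact solvers with no polynomial time bound \citep{Sonntag2015}.

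Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:reduction} describes our reduction, and Section \ref{sec:correctness} proves it correct. Section \ref{sec:search} contains the results on search moves and on LWF CGs. Section \ref{sec:discussion} discusses the scope of the results.

\section{Preliminaries}\label{sec:preliminaries}

Graphs have a finite node set $V$ and at most one edge, directed or undirected, between two nodes. We write $pa_G$, $ne_G$ and $ad_G$ for the parents, the neighbors (by undirected edges) and the adjacents of a node or a set. The degree of $G$ is the maximum of $|ad_G(v)|$. A \emph{level function} of $G$ is a map $\lambda: V \ra \mathbb{Z}$ such that $\lambda(v)<\lambda(w)$ for every edge $v \ra w$, and $\lambda(v)=\lambda(w)$ for every edge $v-w$. A CG is a graph that has a level function. Unless otherwise stated, CGs have the AMP interpretation, which we now recall.

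An occurrence of a node $w$ in a route is a triplex occurrence if it has the form $v \ra w \la z$, $v \ra w - z$ or $v - w \la z$. An induced subgraph of one of these forms is a triplex $(\{v,z\},w)$. A route, whose nodes need not be distinct, is $Z$-open if its triplex occurrences are in $Z$ and its other occurrences are not. For disjoint sets, $X \ci_G Y | Z$ means that no $Z$-open route joins $X$ and $Y$. These separations form the model $I(G)$. Likewise, the conditional independencies $X \ci_p Y | Z$ of a distribution $p$ form $I(p)$. We say that $p$ is Markovian with respect to (wrt) $G$ if $I(G) \subseteq I(p)$, and faithful to $G$ if $I(G)=I(p)$. Two CGs are equivalent if they have the same model. A CG $H$ is \emph{inclusion optimal} for $p$ if $I(H) \subseteq I(p)$ and no CG $F$ satisfies $I(H) \subsetneq I(F) \subseteq I(p)$.

All our Gaussian distributions are regular and have zero mean. In particular, they satisfy the intersection and composition properties. We use the following facts from \citet[Theorem 5 and Section 5]{AMP2001} and \citet[Theorems 4.1 and 6.1]{Levitz2001}.

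\begin{itemize}
\item[F1:] Two CGs are equivalent iff they have the same adjacencies and triplexes.
\item[F2:] Every CG has a faithful Gaussian distribution.
\item[F3:] A Gaussian vector $X$ is Markovian wrt $G$ iff $X=BX+\delta$, where $B_{vw}=0$ unless $w \ra v$ is in $G$, and the concentration matrix $\Omega$ of $\delta$ has $\Omega_{vw}=0$ unless $v=w$ or $v-w$ is in $G$.
\end{itemize}

In F3, the concentration matrix of $X$ is $(I-B)^\top \Omega (I-B)$. This gives the next fact.

\begin{itemize}
\item[F4:] The entry $(v,w)$ of this matrix vanishes unless there are nodes $v'$ and $w'$, equal or neighbors in $G$, such that $v'$ is $v$ or a child of $v$, and $w'$ is $w$ or a child of $w$.
\end{itemize}

Fix a level function $\lambda$ of $G$, and let $\lambda(v) \leq \lambda(w)$. Let $Z_{vw}=Z_{wv}$ consist of the nodes other than $v$ and $w$ whose level is less than $\lambda(w)$ if $\lambda(v)<\lambda(w)$, and at most $\lambda(w)$ if $\lambda(v)=\lambda(w)$. Thus, for any third node $z$,
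\begin{equation}\label{eq:levels}
z \notin Z_{vw} \iff \lambda(z) \geq \max\{\lambda(v),\lambda(w)\} \text{ and the three levels are not all equal.}
\end{equation}
In F3, $B$ gives the regression of each level on the lower ones, and $\Omega$ gives its conditional concentration matrix. Together with F2, this yields the pairwise Markov property.

\begin{itemize}
\item[F5:] If $v$ and $w$ are not adjacent in $G$, then $v \ci_G w | Z_{vw}$.
\end{itemize}

We call a CG $G$ a \emph{rearrangement} of $H$ if every adjacency of $G$ is an adjacency of $H$ and $I(G) \neq I(H)$. So, $G$ may result from removing any edges of $H$ and reorienting the others in any way. Since adjacent nodes are never separated, F5 implies that every $G$ with $I(H) \subsetneq I(G)$ is a rearrangement of $H$.

\section{The Reduction}\label{sec:reduction}

Let $\varphi$ be a conjunction of $m \geq 1$ clauses, each a disjunction of literals of three distinct variables. Deciding whether $\varphi$ is satisfiable is NP-complete. We construct a CG $H$ and a Gaussian distribution $p$ from $\varphi$. There are four kinds of nodes.

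\begin{itemize}
\item \emph{Track nodes.} There are three tracks $a_0,\ldots,a_m$ and $b_0,\ldots,b_m$ and $c_0,\ldots,c_m$. Each variable $x$ of $\varphi$ has a further track, with a node $x_j$ for every clause $j$ in which $x$ occurs, in increasing order of $j$. Consecutive nodes of a track are said to be \emph{linked}. The \emph{hubs} of clause $j \in \{1,\ldots,m\}$ are $a_j$, $b_j$ and the three nodes $x_j$. They form the set $T_j$.

\item \emph{Ports.} Each hub $h$ is linked to a port $h'$ of its own. The five ports of clause $j$ form the set $P_j$. Track nodes and ports are called \emph{core} nodes. We let $Q_j=\{c_j\} \cup T_j \cup P_j$.

\item \emph{Markers.} Each core node $v$ has a marker $v^\circ$.

\item \emph{Switches.} Clause $j$ has a set $S_j$ of seven switches, one for each assignment to its three variables that satisfies it. For $s \in S_j$, the set $E_s \subset P_j$ consists of $a_j'$ and the ports $x_j'$ of the variables that are true in $s$. Note that $b_j' \notin E_s$.
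\end{itemize}

Let $D$ be the DAG with the edges $v^\circ \ra v$ for every core node $v$, the edges $c_0 \ra a_0 \ra b_0$, and the edges $c_j \ra u$ for all $j \geq 1$ and $u \in P_j \cup S_j$. The CG $H$ is defined in Table \ref{tab:H}. It has three levels: The markers, the core and the switches. It has $29m+6$ nodes and degree 27, which is attained at the switches.

\begin{table}[t]
\caption{The edges of $H$.}\label{tab:H}
\centering
\medskip
\begin{tabular}{rl}
\hline
1 & $v^\circ \ra w$ whenever the core node $w$ is a descendant of $v^\circ$ in $D$\\
2 & $v-w$ whenever $v$ and $w$ are linked\\
3 & $c_0-a_0$, \ $c_0-a_1$, \ $a_0-b_0$ \ and \ $a_0-b_1$\\
4 & $v-w$ for all distinct $v,w \in Q_j$, and for all distinct $v,w \in S_j$\\
5 & $v \ra s$ for all $v \in Q_j$ and $s \in S_j$\\
6 & $v^\circ \ra s$ for all $v \in T_j \cup P_j$ and $s \in S_j$\\
\hline
\end{tabular}
\end{table}

The distribution $p$ depends on a rational constant $t>0$, which is fixed in Lemma \ref{lem:t}. For $u \in P_j$ and $s \in S_j$, let $\gamma_{us}=9$ if $u \in E_s$, and $\gamma_{us}=1$ otherwise. Let $R_j$ be the symmetric matrix over $P_j \cup S_j$ with unit diagonal and
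\[
(R_j)_{uv}=9t^2, \qquad (R_j)_{us}=t\gamma_{us}, \qquad (R_j)_{s\bar s}=0
\]
for distinct ports $u,v$ and distinct switches $s,\bar s$. Let $\Lambda$ be the adjacency matrix of the links within the set $T$ of track nodes. Consider the invertible change of variables
\[
\eta_v=X_v-t\sum_{w \in pa_D(v)} X_w, \qquad r_{h'}=\eta_{h'}-t\eta_h, \qquad r_s=\eta_s,
\]
for nodes $v$, hubs $h$ and switches $s$. Let $r^j=(r_u)_{u \in P_j \cup S_j}$. Then, $p$ is the distribution of $X$ with density proportional to $\exp(-\Phi/2)$, where
\begin{equation}\label{eq:density}
\Phi=\sum_{v \text{ core}} X_{v^\circ}^2+\eta_T^\top (I-t\Lambda)\eta_T+\sum_{j=1}^m (r^j)^\top R_j^{-1} r^j.
\end{equation}
In other words, the markers, $\eta_T$ and $r^1,\ldots,r^m$ are independent, and $r^j$ has covariance matrix $R_j$. Hence, marginalizing out some switches amounts to deleting them from $r^j$ and $R_j$.

The idea is as follows. A marker plays the role of the parent that prevents reorientation in the example of \citet{Pena2012}. The markers keep each track and its ports on one level in any rearrangement of $H$. The path $c_0 \ra a_0 \ra b_0$ ensures that the core can only be split by placing $a_0$ below $b_0$, which splits the ports of all the clauses at once. A variable is read as true if its track lies below $b_0$. The lower and upper ports of a clause must then be independent given the other lower nodes, since otherwise a marker would need a new edge. This happens only if the split is the one named by a switch.

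\section{Correctness of the Reduction}\label{sec:correctness}

We first fix $t$ and establish the properties of $p$ that we need. Let $\Sigma$ be the covariance matrix of $p$, and let $\sigma(v,w|Z)=\Sigma_{vw}-\Sigma_{vZ}\Sigma_{ZZ}^{-1}\Sigma_{Zw}$. Then, $v \ci_p w | Z$ iff $\sigma(v,w|Z)=0$. The \emph{order} of a function of $t$ is the degree of the first nonzero term of its Taylor series at zero.

\begin{lemma}\label{lem:t}
There is a rational $t>0$, independent of $\varphi$, at which the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$, and $|\sigma(v,w|Z)| \geq t^4/2$ whenever $v \neq w$ and $\sigma(v,w|Z)$ has order at most four.
\end{lemma}

\begin{proof}
Let $M$ have entry 1 at $(v,w)$ if $w \ra v$ is in $D$, and let $J$ have entry 1 at $(h',h)$ for every hub $h$, all other entries being zero. Then,
\[
\Sigma=(I-tM)^{-1}(I+tJ)\,\big[I \oplus (I-t\Lambda)^{-1} \oplus R_1 \oplus \cdots \oplus R_m\big]\,(I+tJ)^\top (I-tM)^{-\top}.
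\]
The matrices $M$, $J$, $\Lambda$ and the coefficients of the $R_j$ are integer matrices whose row and column sums are bounded independently of $\varphi$. So, there is a rational constant $t_0 \in (0,1]$ such that $\Sigma$ is analytic and $\|\Sigma-I\| \leq 1/2$ for all complex $|t| \leq t_0$. On this disk, $\|\Sigma_{ZZ}^{-1}\| \leq 2$ and, thus, $|\sigma(v,w|Z)| \leq 1$. By Cauchy's estimate, the coefficient of $t^l$ in $\sigma(v,w|Z)$ has modulus at most $t_0^{-l}$. It is an integer, because $\Sigma$ has integer coefficients and equals $I$ at $t=0$. Take $t=t_0^5/4$. If the order is $k \leq 4$, then $|\sigma(v,w|Z)| \geq t^k-2(t/t_0)^{k+1} \geq t^k/2$.
\end{proof}

By F3, a Gaussian distribution is Markovian wrt $H$ if it satisfies the following conditions.

\begin{itemize}
\item[H1:] The markers are mutually independent, and the regression of each core node on the markers only involves its ancestors in $D$.
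\item[H2:] In the concentration matrix of the markers and the core, the entry of two distinct core nodes vanishes unless they are adjacent in $H$.
\item[H3:] Given the markers and the core, the sets $S_1,\ldots,S_m$ are independent, and the distribution of $S_j$ only depends on $pa_H(S_j)$.
\end{itemize}

\begin{lemma}\label{lem:markov}
The distribution $p$ is Markovian wrt $H$.
\end{lemma}

\begin{proof}
H1 holds because $X=(I-tM)^{-1}\eta$, and each marker is independent of all the other entries of $\eta$. H3 holds because $S_j$ only occurs in the $j$-th clause term of (\ref{eq:density}), and this term only involves $S_j \cup pa_H(S_j)$. For H2, delete the switches from (\ref{eq:density}). The core nodes in the $j$-th clause term are those in $Q_j$. The only products of distinct core variables in the track term correspond to lines 2 and 3 of Table \ref{tab:H}.
\end{proof}

\begin{lemma}\label{lem:separators}
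The following holds for every set $Z$ that contains neither of the two nodes tested.
\begin{itemize}
\item[(a)] Let $v$ and $w$ be core nodes that are linked, or such that $w \ra v$ is in $D$. If $v^\circ \ci_p w | Z$, then $v \notin Z$.
\item[(b)] If $c_0 \ci_p b_0 | Z$, then $a_0 \in Z$. If $c_j^\circ \ci_p s | Z$ with $s \in S_j$, then $c_j \in Z$.
\item[(c)] Let $u,v \in P_j$ and $u,c_j \in Z$. If $u^\circ \ci_p v | Z$, then $Z$ contains exactly one switch $s \in S_j$, and $E_s$ contains exactly one of $u$ and $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Sigma=I+tN+O(t^2)$. The entry $N_{vw}$ is 1 if $v$ and $w$ are linked or adjacent in $D$. It is $\gamma_{us}$ for a port $u$ and a switch $s$ of the same clause, and it is zero otherwise. Moreover,
\begin{equation}\label{eq:second}
\sigma(v,w|Z)=\Sigma_{vw}-t^2\sum_{z \in Z} N_{vz}N_{zw}+O(t^3).
\end{equation}

(a) We have $\Sigma_{v^\circ w}=0$, because $w$ is not a descendant of $v^\circ$ in $D$. The only $z$ with $N_{v^\circ z} \neq 0$ is $v$. If $v \in Z$, then $\sigma(v^\circ,w|Z)=-t^2+O(t^3)$, which is nonzero by Lemma \ref{lem:t}.

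(b) For both pairs, the covariance is $t^2+O(t^3)$. The only node that can contribute to the sum in (\ref{eq:second}) is $a_0$ for the first pair, and $c_j$ for the second. If that node is not in $Z$, then the order is two and Lemma \ref{lem:t} applies.

(c) Let $Z'=Z \setminus \{u\}$. The marker $u^\circ$ is uncorrelated with every other node except $u$. Thus,
\[
\sigma(u^\circ,v|Z)=-t\,\sigma(u,v|Z')/\sigma(u,u|Z'),
\]
and so $\sigma(u,v|Z')=0$. The hubs of $u$ and $v$ lie on different tracks, whence $\Sigma_{uv}=t^2\Sigma_{c_jc_j}+9t^2=10t^2+O(t^3)$. The nodes that contribute to the sum in (\ref{eq:second}) are $c_j$ and the switches in $Z \cap S_j$. Therefore,
\[
\sigma(u,v|Z')=t^2\Big(9-\sum_{s \in Z \cap S_j} \gamma_{us}\gamma_{vs}\Big)+O(t^3).
\]
By Lemma \ref{lem:t}, the sum equals 9. It has at most seven terms, each equal to 1, 9 or 81. Hence, it consists of a single term, equal to 9.
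\end{proof}

\begin{lemma}\label{lem:needed}
Let $v$ and $w$ be adjacent in $H$. Then, $v \nci_p w | Z$ in each of the following cases.
\begin{itemize}
\item[(a)] $v$ is a marker, $w$ is a core node, and $Z$ consists of the other markers.
\item[(b)] $v$ and $w$ are core nodes, and $Z$ consists of the markers and the other core nodes.
\item[(c)] $w$ is a switch, and $Z$ contains all the markers and core nodes other than $v$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), $\sigma(v,w|Z)=t^k$, where $k \leq 3$ is the length of the unique directed path from $v$ to $w$ in $D$. In the other cases, let $K$ be the concentration matrix of $Z \cup \{v,w\}$. Since $\sigma(v,w|Z)=-K_{vw}/(K_{vv}K_{ww}-K_{vw}^2)$, it suffices by Lemma \ref{lem:t} to show that $K_{vw}$ has order at most four. Recall that $K$ is the matrix of the form (\ref{eq:density}) after deleting the switches outside $Z \cup \{v,w\}$.

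The links within the tracks and the pairs in line 3 of Table \ref{tab:H} only receive a contribution from the track term. It is $t^2$ for the pairs $c_0,a_1$ and $a_0,b_1$, and $-t$ for the rest.

Every other pair only receives a contribution from one clause term. It equals $g_v^\top R^{-1} g_w$, where $R$ is what remains of $R_j$, and $g_v$ is the vector of coefficients of $X_v$ in what remains of $r^j$. For a port $u=h'$ and a switch $s$,
\[
g_u=e_u, \qquad g_{u^\circ}=g_h=-te_u, \qquad g_{h^\circ}=t^2e_u, \qquad g_s=e_s, \qquad g_{c_j}=-t\mathbf{1},
\]
where $e_u$ and $e_s$ are unit vectors. The diagonal entries of $R^{-1}$ and the entries of $R^{-1}\mathbf{1}$ are $1+O(t)$. In case (b), no switch remains, and $(R^{-1})_{u\bar u}=-9t^2+O(t^3)$ for distinct ports. In case (c),
\[
(R^{-1})_{us}=-t\gamma_{us}+O(t^2), \qquad (R^{-1})_{s\bar s}=t^2\sum_{u \in P_j}\gamma_{us}\gamma_{u\bar s}+O(t^3).
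\]
All these leading coefficients are nonzero. So, the order of $K_{vw}$ is four for two hubs, and at most three otherwise.
\end{proof}

The next lemma shows that any admissible change to $H$ solves $\varphi$.

\begin{lemma}\label{lem:soundness}
Let $G$ be a rearrangement of $H$ such that $p$ is Markovian wrt $G$, and let $\lambda$ be any level function of $G$. Then, $\lambda$ is constant on each track. Moreover, $\varphi$ is satisfied by the assignment that makes a variable true iff the level of its track is less than $\lambda(b_0)$.
\end{lemma}

\begin{proof}
If $v$ and $w$ are not adjacent in $H$, then they are not adjacent in $G$, and $v \ci_p w | Z_{vw}$ by F5. This applies to all the pairs tested in Lemma \ref{lem:separators}. We combine that lemma with (\ref{eq:levels}).

Let $v$ and $w$ be linked. Part (a) gives $\lambda(v) \geq \lambda(w)$, and the reverse inequality follows by symmetry. So, $\lambda(v)=\lambda(w)$, and then part (a) gives $\lambda(v^\circ)<\lambda(v)$. Every core node has a link. Thus, each track lies on one level together with its ports, and each marker lies below its core node. Applying part (a) to the edges of $D$ gives
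\begin{equation}\label{eq:order}
\lambda(c_0) \leq \lambda(a_0) \leq \lambda(b_0), \qquad \lambda(c_j) \leq \lambda(u) \text{ for all } u \in P_j.
\end{equation}
Part (b) now gives that $\lambda(c_j)<\lambda(s)$ for all $s \in S_j$, and that $\lambda(a_0)=\lambda(b_0)$ implies $\lambda(c_0)=\lambda(a_0)$. We distinguish two cases.

\begin{description}
\item[Case 1] Assume that $\lambda$ is constant on every $P_j$. Then, all the core nodes have the same level, the markers lie below it, and the switches lie above it. For any pair adjacent in $H$, the set $Z_{vw}$ is therefore one of those in Lemma \ref{lem:needed}. By F5, the pair is adjacent in $G$. So, $G$ and $H$ can only differ in the type and direction of the edges within the sets $S_j$. Two switches in $S_j$ have the same other adjacents and, thus, the edge between them is in no triplex. By F1, $G$ and $H$ are equivalent, which is a contradiction.

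\item[Case 2] Assume that $\lambda$ is not constant on some $P_j$. Let $\ell$ be the highest level in $P_j$. Let $P^+$ be the ports in $P_j$ with level $\ell$, and let $P^-=P_j \setminus P^+$. Take any $u \in P^-$ and $v \in P^+$. The set $Z_{u^\circ v}$ consists of the nodes below level $\ell$ other than $u^\circ$. It contains $u$ and, by (\ref{eq:order}), also $c_j$. By part (c), exactly one switch $s \in S_j$ lies below level $\ell$, and $E_s$ contains exactly one of $u$ and $v$. The switch $s$ does not depend on $u$ and $v$. Hence, $E_s$ is $P^-$ or $P^+$.

Now, $a_j' \in E_s$ and $b_j' \notin E_s$, while $\lambda(a_j') \leq \lambda(b_j')$ by (\ref{eq:order}). Therefore, $E_s=P^-$ and $\lambda(a_0)<\lambda(b_0)=\ell$. The first conclusion means that the assignment in the lemma agrees with $s$, so it satisfies clause $j$. The second implies that $\lambda$ is constant on none of $P_1,\ldots,P_m$. Thus, the argument applies to every clause. \qedhere
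\end{description}
\end{proof}

For the converse, let $\tau$ be an assignment that satisfies $\varphi$. Let $s_j \in S_j$ be its restriction to clause $j$, and call the other six switches in $S_j$ \emph{idle}. Divide $T_j \cup P_j$ into two \emph{sides}: The ports in $E_{s_j}$ with their hubs, and the remaining ports with their hubs. Let $F_\tau$ be the graph with
\begin{itemize}
\item the edges of $D$, and the edges $s_j \ra u$ for all $u \in P_j$,
\item an undirected edge between any two nodes that are linked, or belong to the same side, or are idle switches of the same clause, and
\item a directed edge from each node in $pa_H(S_j) \cup \{s_j\}$ to each idle switch in $S_j$.
\end{itemize}
This is a CG with six levels. In increasing order, they are the markers, the track of $c_0$, the switches $s_j$, the tracks of $a_0$ and of the true variables with their ports, the tracks of $b_0$ and of the false variables with their ports, and the idle switches.

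\begin{lemma}\label{lem:completeness}
If $\tau$ satisfies $\varphi$, then $I(H) \subsetneq I(F_\tau) \subseteq I(p)$.
\end{lemma}

\begin{proof}
We first prove the second inclusion by means of F3. Let $\delta_v=\eta_v$ if $v$ is a marker, a track node or a switch $s_j$. For a port $u \in P_j$, let $\delta_u=\eta_u-t\gamma_{us_j}\eta_{s_j}$. For an idle switch $s \in S_j$, let $\delta_s$ be the residual of the regression of $r_s$ on $r_{s_j}$ and $(r_u)_{u \in P_j}$. In every case, $\delta_v$ is $X_v$ minus a linear combination of the parents of $v$ in $F_\tau$.

For a port $u=h'$, put $\tilde r_u=\delta_u-t\delta_h=r_u-t\gamma_{us_j}r_{s_j}$. This variable is independent of $r_{s_j}$. For distinct ports $u,v \in P_j$, the covariance of $\tilde r_u$ and $\tilde r_v$ is $t^2(9-\gamma_{us_j}\gamma_{vs_j})$, which is zero if they belong to different sides. Consequently, the density of $\delta$ is a product of factors, each of which involves a single node, two linked track nodes, one side, or the idle switches of one clause. The concentration matrix of $\delta$ is thus supported on the undirected edges of $F_\tau$, as F3 requires.

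We now prove the first inclusion. Let $q$ be a Gaussian distribution that is faithful to $F_\tau$. It suffices to check H1-H3 for $q$. H1 follows from F3, because a core node has the same markers as ancestors in $F_\tau$ and in $D$.

The idle switches form the last level of $F_\tau$. So, we can marginalize them out and apply F4 to the remaining graph. In it, the children of $s_j$ are the ports in $P_j$, whose neighbors lie in $T_j \cup P_j$. Therefore, the nonzero off-diagonal concentration entries in the row of $s_j$ all lie in $pa_H(S_j)$. This shows that $s_1,\ldots,s_m$ are independent given the markers and the core, and that $s_j$ only depends on $pa_H(S_j)$. Given all the non-idle nodes, the idle switches of different clauses are independent, and those of clause $j$ only depend on $pa_H(S_j) \cup \{s_j\}$. Hence, H3 holds.

By F4 again, two distinct core nodes can only have a nonzero entry if they are neighbors in $F_\tau$, or form a pair in line 3 of Table \ref{tab:H}, or are $c_j$ and a node in $T_j \cup P_j$. Marginalizing out $s_j$ only changes entries within $pa_H(S_j)$, whose core nodes are those in $Q_j$. All these pairs are adjacent in $H$. Hence, H2 holds, and $I(H) \subseteq I(q)=I(F_\tau)$. The inclusion is strict because $c_0$ and $a_1$ are adjacent in $H$ but not in $F_\tau$.
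\end{proof}

\begin{theorem}\label{the:main}
Consider inputs that consist of a CG $H$ of degree at most 27 and the rational covariance matrix, with eigenvalues in $[1/2,3/2]$, of a Gaussian distribution $p$ that is Markovian wrt $H$.
\begin{itemize}
\item[(a)] It is NP-hard to distinguish the inputs where $H$ is not inclusion optimal for $p$ from those where $p$ is Markovian wrt no rearrangement of $H$.
\item[(b)] Deciding whether $H$ is inclusion optimal for $p$ is coNP-complete.
\item[(c)] Unless P $=$ NP, no polynomial time algorithm finds an inclusion optimal CG for $p$ whose adjacencies are all in $H$.
\end{itemize}
\end{theorem}

\begin{proof}
The pair $(H,\Sigma)$ can be computed from $\varphi$ in polynomial time, and it is a valid input by Lemmas \ref{lem:t} and \ref{lem:markov}. If $\varphi$ is satisfiable, then $H$ is not inclusion optimal by Lemma \ref{lem:completeness}. Otherwise, $p$ is Markovian wrt no rearrangement of $H$ by Lemma \ref{lem:soundness} and, in particular, $H$ is inclusion optimal. This proves (a) and the hardness in (b). It also proves (c), because the CG sought there is equivalent to $H$ iff $\varphi$ is unsatisfiable, and F1 decides equivalence in polynomial time.

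It remains to show that $I(H) \subsetneq I(F) \subseteq I(p)$ can be verified in polynomial time for a given CG $F$. By \citet[Lemma 1]{Pena2012}, a Gaussian distribution is Markovian wrt a CG iff it satisfies two independencies per node, which are read off the graph. We check those of $F$ in $p$ by linear algebra. By F2, $I(H) \subseteq I(F)$ holds iff those of $H$ are separations in $F$, which we check by a search over pairs of consecutive nodes of a route. Strictness is decided by F1.
\end{proof}

\section{Consequences for Score+Search Learning}\label{sec:search}

Call a set $\mathcal{N}$ of rearrangements of $H$ \emph{complete} if, for every CG $F$ with $I(H) \subsetneq I(F)$, some $G \in \mathcal{N}$ satisfies $I(G) \subseteq I(F)$. A search that keeps the distribution Markovian and adds no adjacency needs a complete set of moves at $H$, even if it is only required to be correct under faithfulness.

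Meek's conjecture says that, whenever $I(H) \subseteq I(F)$, one can turn $F$ into $H$ by adding single edges and passing to equivalent graphs. Suppose that we restore it for AMP CGs by admitting further operations that, like these two, create no separations. Then, the CGs outside the equivalence class of $H$ that one operation takes into that class form a complete set. So does the part of the inclusion boundary \citep{Castelo2003} that consists of the minimal models strictly containing $I(H)$. The next theorem bounds all such sets from below.

\begin{theorem}\label{the:exponential}
For every $m \geq 1$, there is a CG $H$ with $29m+6$ nodes and degree 27 such that every complete set of rearrangements of $H$ contains at least $7^m$ pairwise non-equivalent CGs.
\end{theorem}

\begin{proof}
Apply the reduction to $m$ clauses with disjoint sets of variables. There are $7^m$ satisfying assignments $\tau$. By Lemma \ref{lem:completeness}, a complete set contains for each of them a CG $G$ with $I(G) \subseteq I(F_\tau) \subseteq I(p)$. It suffices to show that no such $G$ serves two assignments.

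Fix a level function of $G$, and let $P^-$ and $P^+$ be as in the proof of Lemma \ref{lem:soundness} for clause $j$. For $u \in P^-$ and $v \in P^+$, the separation $u^\circ \ci v | Z_{u^\circ v}$ holds in $G$ and, thus, in $F_\tau$. Since $u \in Z_{u^\circ v}$, the route $u^\circ \ra u-v$ cannot be in $F_\tau$. So, $u$ and $v$ belong to different sides. As $a_j' \in P^-$, it follows that $E_{s_j}=P^-$. Hence, $G$ determines $\tau$.
\end{proof}

One may try to avoid Theorems \ref{the:main} and \ref{the:exponential} by letting moves add adjacencies as well as remove them. In the large sample limit, the Bayesian information criterion ranks first the CGs wrt which a Gaussian distribution is Markovian and, among these, it prefers fewer edges. The next theorem shows that a search that never lowers this score can be trapped under faithfulness, unless a single move changes a linear number of edges.

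\begin{theorem}\label{the:trap}
For every $k \geq 2$, there are CGs $F$ and $H$ with $9k+4$ nodes and degree at most 7 such that $I(H) \subsetneq I(F)$, $H$ has $2k$ more edges than $F$, and the following holds. Let $H=G_0,G_1,\ldots$ be CGs with $I(G_i) \subseteq I(F)$ and with no more edges than $H$. If any two consecutive CGs are equivalent or differ on fewer than $k$ pairs of nodes, then every $G_i$ has the same adjacencies as $H$.
\end{theorem}

\begin{proof}
Let $F$ consist of the paths $a_1-\cdots-a_k$ and $b_1-\cdots-b_{2k+1}$, the edges $a_i \ra b_{2i}$, and three markers for each $b_l$, i.e. three parents of $b_l$ that have no other edge. To obtain $H$, make the edges $a_i \ra b_{2i}$ undirected, and add the $2k$ \emph{extra} edges $a_i-b_{2i\pm 1}$. Then, $I(H) \subsetneq I(F)$ by F1-F4.

Let $G$ be a CG with $I(G) \subseteq I(F)$ and no more edges than $H$, and let $\lambda$ be a level function of $G$. By F5, two nodes $v$ and $w$ are adjacent in $G$ whenever $F$ has a $Z_{vw}$-open route between them. In particular, $G$ has all the adjacencies of $F$. Call an edge of $G$ \emph{new} if its ends are not adjacent in $H$. Let $\ell=\min_l \lambda(b_l)$, and call $b_l$ \emph{raised} if $\lambda(b_l)>\ell$.

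For a raised $b_l$, take a nearest $b_h$ with $\lambda(b_h)<\lambda(b_l)$. If $|h-l| \geq 2$, then the path between them in $F$ is $Z_{b_hb_l}$-open, and $b_h \ra b_l$ is a new edge. If $|h-l|=1$, then the route $y \ra b_h-b_l$ is $Z_{yb_l}$-open for each marker $y$ of $b_h$, which gives three new edges at $b_l$. Different raised nodes yield different new edges. A maximal run of $r$ consecutive raised nodes has an end next to a node of level $\ell$. So, it yields at least $r+2$ new edges. Now, $G$ is of one of two types.

\begin{description}
\item[Type 1] Assume that $\lambda(a_i) \geq \ell$ for all $i$. If $b_{2i}$ is not raised, then the routes $a_i \ra b_{2i}-b_{2i \pm 1}$ are open by (\ref{eq:levels}), so both extra adjacencies of $a_i$ are in $G$. A run of $r$ raised nodes has at most $(r+1)/2$ nodes of even index. Thus, it saves at most $r+1$ extra edges, fewer than the new edges it yields. Since $G$ has no more edges than $H$, no node is raised, and $G$ has exactly the adjacencies of $H$. Moreover, $G$ has no edge $a_i \ra b_l$, and no triplex $(\{a_1,b_4\},b_3)$.

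\item[Type 2] Assume that $\lambda(a_h)<\ell$ for some $h$. For each $i$, take an $a_h$ nearest to $a_i$, possibly $a_i$ itself, with $\lambda(a_h)<\lambda(b_{2i})$. The route $a_h-\cdots-a_i \ra b_{2i}$ is $Z_{a_hb_{2i}}$-open, so $a_h \ra b_{2i}$ is in $G$. Hence, $G$ differs on at least $k$ pairs from every CG of type 1. If $G$ has the adjacencies of $H$, then no node is raised and $a_1 \ra b_2$ is in $G$. Then, $G$ has the triplex $a_1 \ra b_3-b_4$. Hence, $G$ is equivalent to no CG of type 1.
\end{description}

Since $H$ is of type 1, so is every $G_i$.
\end{proof}

We finally show that Theorems \ref{the:main} and \ref{the:exponential} are specific to the AMP interpretation. For DAGs of bounded degree, the deletion operators of \citet{Chickering2002} give a complete set of linear size. We adapt them to LWF CGs. In the rest of this section, models and equivalence refer to the LWF interpretation, and $bd_G(b)=pa_G(b) \cup ne_G(b)$. We use the following results.

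\begin{itemize}
\item[L1:] Two CGs are equivalent iff they have the same adjacencies and the same complexes, i.e. induced subgraphs $v \ra w_1-\cdots-w_r \la z$ with $r \geq 1$. Each equivalence class has a largest member, whose directed edges are in every member \citep{Frydenberg1990}.

\item[L2:] Let a connectivity component $C$ be divided into nonempty connected sets $L$ and $C \setminus L$. If $ne_G(L)$ is complete and each of its nodes is a child of each node in $pa_G(L)$, then directing the edges between $C \setminus L$ and $L$ towards $L$ gives an equivalent CG. Undoing such splits for as long as possible gives the largest member \citep{Studeny2009}.

\item[L3:] If $I(H) \subseteq I(F)$, then $F$ can be turned into $H$ by edge additions, such splits and their inverses \citep[Theorem 1]{Pena2011}.

\item[L4:] A graphoid, e.g. $I(F)$ or the model of a positive distribution, includes $I(G)$ iff it contains, for all non-adjacent $v$ and $w$, the independence of $v$ and $w$ given the other nodes of level at most $\max\{\lambda(v),\lambda(w)\}$ \citep[Theorem 3.34]{Lauritzen1996}.
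\end{itemize}

\begin{theorem}\label{the:lwf}
Every LWF CG $H$ with $n$ nodes and degree $d$ has a complete set of at most $nd2^d$ rearrangements, which can be listed in time $2^d n^{O(1)}$. If a positive distribution $p$ is Markovian wrt $H$, then $nd2^d$ independence tests decide whether $H$ is inclusion optimal, and an inclusion optimal $F$ with $I(H) \subseteq I(F)$ can be found with $2^d n^{O(1)}$ time and tests.
\end{theorem}

\begin{proof}
Compute the largest CG $H^*$ equivalent to $H$, which takes polynomial time by L2. Fix a node $b$, and let $C$ be its connectivity component in $H^*$. Let $U$ be the undirected graph over $C \cup pa_{H^*}(C)$ in which two nodes are adjacent iff they are adjacent in $H^*$ or both lie in $pa_{H^*}(C)$. Call a set $W \supseteq pa_{H^*}(C) \cup \{b\}$ of its nodes \emph{convex} if $ad_U(L)$ is complete in $U$ for every connected component $L$ of $U \setminus W$. This is the collapsibility condition of \citet{Asmussen1983}.

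Given a convex $W$, we can split off the components $L$ one at a time by L2. Note that what remains of $C$ stays connected, because $ne_{H^*}(L)$ is complete. The result is a CG $H_W$ that is equivalent to $H$ and has $bd_{H_W}(b)=ad_U(b) \cap W$.

Conversely, let $H'$ be equivalent to $H$, with level function $\lambda$. Let $W$ consist of $pa_{H^*}(C)$ and the nodes in $C$ of level at most $\lambda(b)$. Then, $bd_{H'}(b)=ad_U(b) \cap W$. Moreover, $W$ is convex. Otherwise, take two nodes in some $ad_U(L)$ that are not adjacent in $U$, and a shortest path between them through $L$. The path is induced, and both its end edges point into $L$ in $H'$. So, it contains a complex of $H'$. However, it has at most one directed edge in $H^*$, which contradicts L1.

Every $S \subseteq ad_U(b)$ lies in a smallest convex set $W(S)$. To compute it, start from $S \cup pa_{H^*}(C) \cup \{b\}$ and, while the set is not convex, add a shortest path as above. This is correct because a convex set contains every induced path between two of its nodes. Let $\mathcal{N}$ consist of the graphs obtained from $H_{W(S)}$ by removing the edge between $a$ and $b$, for all $b$, $S$ and $a \in bd_{H_{W(S)}}(b)$. There are at most $nd2^d$ of them, and their models strictly contain $I(H)$.

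We claim the following. Let $H'$ be equivalent to $H$, let $S=bd_{H'}(b)$ and $a \in S$, and let $G$ result from removing the edge between $a$ and $b$ from $H'$. Then, a graphoid that includes $I(H)$ includes $I(G)$ iff it contains $a \ci b | S \setminus \{a\}$. Necessity holds because this is a separation in $G$. For sufficiency, let $Y$ be the nodes other than $b$ of level at most $\lambda(b)$ in $H'$. The graphoid contains $b \ci Y \setminus S | S$, which is in $I(H')$. Contraction and weak union give $a \ci b | Y \setminus \{a\}$, and L4 proves the claim.

Now let $I(H) \subsetneq I(F)$. The last edge addition in L3 gives $H'$, $a$, $b$ and $G$ as in the claim, with $I(G) \subseteq I(F)$. We saw that $S=bd_{H'}(b)$ equals $ad_U(b) \cap W$ for some convex $W$. Since $S \subseteq W(S) \subseteq W$, we have $bd_{H_{W(S)}}(b)=S$ too. By the claim, applied first to $H'$ and then to $H_{W(S)}$, the model of a member of $\mathcal{N}$ is included in $I(F)$. So, $\mathcal{N}$ is complete.

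Consequently, $H$ is inclusion optimal for $p$ iff $p$ is Markovian wrt no member of $\mathcal{N}$. By the claim, each member needs one test. If a test succeeds, we continue from that member. This happens at most $nd/2$ times, and the degree never grows.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the counterexample of \citet{Pena2012} reflects a computational barrier. A sparse DAG or LWF CG that is not inclusion optimal can be improved by one of a few local moves. A sparse AMP CG may only be improvable by changing it everywhere at once, and finding the change is as hard as satisfiability. Theorem \ref{the:main} hands the algorithm the exact distribution, so it applies equally to methods based on scores and on independence tests. Moreover, the hardness does not rest on ill conditioning or on vanishing signals: By Lemma \ref{lem:t}, the dependencies used in the proof are bounded away from zero uniformly in the number of nodes.

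The results concern the improvement of a given graph. That graph may come from an expert, from another algorithm, or from a first phase that adds edges until $p$ is Markovian. Indeed, Case 1 in the proof of Lemma \ref{lem:soundness} shows that $p$ is Markovian wrt no proper subgraph of the CG in Table \ref{tab:H}, so such a phase may end there. The results do not exclude an efficient algorithm that chooses its own starting point and returns some other inclusion optimal CG. They do show that, unless P $=$ NP, its correctness cannot rest on a general test of inclusion optimality.

Two questions remain. First, Theorem \ref{the:main} allows moves of any size but no new adjacencies, whereas Theorem \ref{the:trap} allows new adjacencies but limits the size of the moves. We do not know whether, with neither restriction, one can efficiently replace a sparse AMP CG that is not inclusion optimal by one with fewer edges, keeping $p$ Markovian. Second, the degree 27 has not been optimized, and the smallest degree at which the problem becomes hard is unknown to us.

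\end{document}
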